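\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\del}{\Delta_n}
\newcommand{\lec}{\lesssim}
\newcommand{\fl}{\mathfrak l}
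\newcommand{\fc}{\mathfrak c}
\newcommand{\fm}{\mathfrak m}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf 1}

\title{What a single sensor determines in a nonlinear\\ parabolic stochastic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic heat equation on $\R^d$ with a fractional Laplacian of order $\ga\in(1,2]$, a Lipschitz drift, and a smooth positive noise coefficient $\si$ with bounded derivatives. The noise is white in time and has Riesz index $\al$ in space. One path is recorded at one point, during a compact interval of positive times, through an unknown smooth response function $\vp$ with $\vp'>0$. We prove a law of large numbers for signed tripower variations at their first nonvanishing order and invert its limit. It follows that the record almost surely determines $\vp$ and $\si$ on the range it visits, up to a choice of units and of origin. If $\si$ is not constant on that range, the record also determines $d$, $\ga$ and $\al$ separately. Conversely, changing the drift or the bounded Lipschitz initial condition always leads to an equivalent law. For analytic $\si$ and $\vp$, this gives a complete classification: two records have equivalent or mutually singular laws, according to an explicit criterion.
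\end{abstract}

\section{Introduction}

Many random fields are known only through an instrument that stays in one place and records at a high rate. Suppose that such a field solves
\begin{equation}\label{SHE}
\partial_tY=-\kappa(-\Delta)^{\ga/2}Y+b(Y)+\si(Y)\dot W,\qquad Y(0,\cdot)=y_0,
\end{equation}
on $\R^d$. The Gaussian noise $\dot W$ is white in time, and its spatial covariance is isotropic and homogeneous of degree $-\al$. The instrument produces the record
\begin{equation}\label{X}
X(t)=\vp(Y(t,0)),\qquad t\in[T_0,T],
\end{equation}
where $0<T_0<T<\infty$. The increasing function $\vp$ allows for an uncalibrated sensor. It also brings singular equations into the model, since the Cole--Hopf solution of the KPZ equation is the logarithm of a solution of \eqref{SHE}.

One of the reasons given by Chong \cite{Chong} for estimating volatility is that the form of $\si$ decides whether the field is intermittent; see \cite{FK}. When $\vp$ is unknown, the volatility of $X$ does not settle this question. It is proportional to $X$ both for the parabolic Anderson model and for the exponential of a Gaussian solution. For a scalar diffusion with unknown drift, such an ambiguity cannot be removed, because It\^o's formula turns $\vp(Y)$ into another diffusion. We shall see that it can be removed for \eqref{SHE}. If $\si$ varies along the path, the record even reveals the dimension of the space around the sensor.

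\subsection{Objective and related literature}

Our objective is to decide which ingredients of \eqref{SHE} and \eqref{X} can be recovered from one path of $X$, when none of them is known in advance.

The starting point is \cite{Chong}. It develops limit theorems for variation functionals at fixed sites when $\ga=2$, $\vp$ is the identity and the volatility is a random field, and uses them to estimate $\al$ and the integrated volatility. It also points out that, for constant $\si$, one site sees only $\si^2/\kappa^{\al/2}$ and cannot estimate a linear damping rate. Signed multipower variations of odd degree have limit zero there, and the central limit theorem concerns even functions. Related results for linear equations appear in \cite{BT,CH}. For white noise on an interval, \cite{HT} shows that a fixed number of sites cannot separate diffusivity from volatility.

For multiplicative noise, temporal variations are studied in \cite{PT,Chong2,OT}, and nonparametric estimation of $\si$ in \cite{AAGIV}. The recent paper \cite{LHY} treats a space--time fractional equation, for which temporal power variations yield the ratio of the two fractional orders. The leading behavior of such variations reflects the fact that $X$ is locally close to a multiple of a fractional Brownian motion \cite{KSXZ,Das}. In our model, this approximation retains only the ratio $\al/\ga$ and the product $\vp'\si$ along the path.

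Third-order effects have been studied in special cases. Weighted cubic variations of Gaussian processes are treated in \cite{NNT} for fractional Brownian motion and in \cite{BS} for the linear heat equation. The third cumulant of the stationary KPZ height at short times is computed in \cite{KL}. The use of third moments to recover what a spectrum hides is classical in time series analysis \cite{LR}. We know of no earlier result that recovers $d$, $\ga$ or $\vp$ from \eqref{X}, or that classifies the laws of such records for multiplicative noise.

\subsection{Results and methodology}

Theorem~\ref{LLN} identifies the limit of signed tripower variations under a larger normalization than the usual one. The limit has two parts. One is a leverage term, caused by the dependence of $\si$ on $Y$, and the other comes from the curvature of $\vp$. Each part is multiplied by an explicit array of constants indexed by two lags. Proposition~\ref{inj} shows that the two parts can be separated and that the first array determines $(d,\ga,\al)$ once $\al/\ga$ is known. This leads to the identification result, Theorem~\ref{rigid}. Theorem~\ref{equiv} shows that $b$ and $y_0$ cannot be identified when $\si$ is positive everywhere. Corollary~\ref{class} combines the two directions for analytic coefficients.

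The limit theorem rests on a local expansion of the kind used for controlled paths \cite{Gub} and, for the heat equation, in \cite{HP}. Its errors are summed over dyadic time scales, in the spirit of mixingales \cite{McL} and stochastic sewing \cite{Le}. To invert the limit, we view the arrays as Laplace transforms of distributions in two variables. On a suitable sector most terms disappear, and what remains is a spherical mean in $\R^d$.

For the converse, Girsanov's theorem cannot be applied directly. A change of drift is in general not a Cameron--Martin shift, because it does not decay in space and may be too rough. We construct a feedback control of finite energy that brings two solutions together at the sensor only. Couplings by feedback are familiar from \cite{Hairer}, gains that blow up in time from \cite{Wang}, and feedback through point values from \cite{AOT}. Our gain blows up along the line $x=0$, like a Hardy potential.

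Section~\ref{main} states the results, Section~\ref{overview} gives the main steps of the proofs, and the appendices supply the details. We write $A\lec B$ if $A\le CB$ with a constant that does not depend on the running parameters, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, where $p\geq2$.

\section{Model and main results}\label{main}

A triple $(d,\ga,\al)$ is \emph{admissible} if $d\in\mathbb N$, $1<\ga\le2$, $0<\al<\ga$ and $\al\le d$. Put
\[
a=\frac\al\ga\in(0,1),\qquad H=\frac{1-a}2\in\Big(0,\frac12\Big).
\]
On a filtered probability space satisfying the usual conditions, let $W$ be an $(\F_t)$-Gaussian noise that is white in time and has spatial covariance
\[
F(x)=\int\ee^{\mathrm i\xi\cdot x}\mu(\dd\xi),\qquad \mu(\dd\xi)=\mathrm{const}\cdot|\xi|^{\al-d}\,\dd\xi .
\]
Thus $F$ is a positive multiple of $|x|^{-\al}$ if $\al<d$, and of the Dirac measure if $\al=d=1$.

Changing the constant in $\mu$ amounts to multiplying $\si$ by a constant. We choose it so that the image of $\mu$ under $\xi\mapsto\kappa|\xi|^\ga$ is
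\begin{equation}\label{nu}
\nu(\dd\la)=\frac{1-a}{\Gamma(a)}\la^{a-1}\,\dd\la,\qquad\text{for which}\qquad\int\frac{1-\ee^{-\la t}}{\la}\,\nu(\dd\la)=t^{2H}.
\end{equation}
With this convention, a dilation of space changes $\kappa$ and $y_0$ and nothing else. It does not change $X$, so we set $\kappa=1$. Up to a constant, our $\si$ is the viscosity-adjusted volatility of \cite{Chong}.

Let $G$ be the heat kernel of $\LL=-(-\Delta)^{\ga/2}$, with $G(t,\cdot)=0$ for $t\le0$. For predictable random fields $b$ and $\si$, we consider
\begin{equation}\label{mild}
Y(t,x)=(G(t,\cdot)*y_0)(x)+\int_0^t\!\!\int G(t-s,x-y)\big[b(s,y)\,\dd y\,\dd s+\si(s,y)\,W(\dd s,\dd y)\big]
\end{equation}
in the sense of \cite{Walsh,Dalang}, and always take a continuous version. Equation \eqref{SHE} with Lipschitz coefficients and bounded $y_0$ has a unique solution of this form whose moments are bounded on $[0,T]\times\R^d$.

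\subsection{A limit theorem for signed tripower variations}

For $z=(t,x)$ write $[z]=|t|+|x|^\ga$. Fix a number $\eta$ with
\[
0<\eta\le H,\qquad \eta<\tfrac12-H .
\]

\begin{Assumption}\label{A}\hfill
\begin{enumerate}
\item[A1.] The function $y_0$ is bounded and Lipschitz. The fields $b$ and $\si$, and a further predictable field $\si^\sharp$, are bounded in $L^p$ on $[0,T]\times\R^d$ for every $p$.
\item[A2.] For every $p$ and all $z,z'\in[0,T]\times\R^d$,
\begin{gather*}
\|\si^\sharp(z')-\si^\sharp(z)\|_p\lec[z'-z]^\eta,\\
\|\si(z')-\si(z)-\si^\sharp(z)(Y(z')-Y(z))\|_p\lec[z'-z]^{H+\eta}.
\end{gather*}
\item[A3.] The function $\vp$ is $C^3$ on an open interval $I$ that almost surely contains $Y(t,0)$ for all $t\in[T_0,T]$.
\end{enumerate}
\end{Assumption}

If $\ga=2$, a field that is $\frac12$-H\"older in time and Lipschitz in space in every $L^p$ satisfies A2 with $\si^\sharp=0$. This is the type of regularity used for the central limit theorem of \cite{Chong}. By Lemma~\ref{first} below, A2 also holds for \eqref{SHE}, with $\si^\sharp=\si'(Y)$, if $\si\in C^2(\R)$ has bounded first and second derivatives.

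A subscript $t$ on a field means evaluation at $(t,0)$. Define the volatility, leverage and curvature processes
\begin{equation}\label{vlc}
v_t=\vp'(Y_t)\si_t,\qquad \fl_t=v_t^3\si^\sharp_t,\qquad \fc_t=v_t^2\vp''(Y_t)\si_t^2 .
\end{equation}
Let $\del\to0$ and $\Delta^n_iX=X(T_0+i\del)-X(T_0+(i-1)\del)$. For integers $k,l\ge0$, put
\[
V^n(t)=\del^{1-2H}\sum_i(\Delta^n_iX)^2,\qquad
V^n_{k,l}(t)=\del^{1-4H}\sum_i\Delta^n_iX\,\Delta^n_{i+k}X\,\Delta^n_{i+k+l}X .
\]
Each sum runs over those $i\ge1$ whose term involves only times up to $t$. Three increments are divided here by $\del^{4H}$, whereas the usual normalization is $\del^{3H}$.

To describe the limit, call a finitely supported function $f\colon\mathbb Z\to\R$ a \emph{filter} if $\sum_uf(u)=0$. For $s\in\R$ and $\la>0$, set
\begin{gather*}
e_f(s,\la)=\sum_{u>s}f(u)\ee^{-\la(u-s)},\qquad c_f(s,\la)=\frac1{2\la}\sum_uf(u)\ee^{-\la|u-s|},\\
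R_f(s)=\int c_f(s,\la)\,\nu(\dd\la)=-\frac12\sum_uf(u)|u-s|^{2H}.
\end{gather*}
Because $f$ sums to zero,
\begin{equation}\label{ec}
|e_f(s,\la)|\lec1,\qquad \sup_s|c_f(s,\la)|+\int_\R|e_f(s,\la)|\,\dd s\lec1\wedge\la^{-1}.
\end{equation}
For $r\in\{1,2,3\}$, let $r'$ and $r''$ denote the other two indices. Given three filters, define
\begin{align}
\Lambda&=\sum_{\pi}\iiint e_{f_{\pi(1)}}(s,|\xi+\xi'|^\ga)\,e_{f_{\pi(2)}}(s,|\xi|^\ga)\,c_{f_{\pi(3)}}(s,|\xi'|^\ga)\,\dd s\,\mu(\dd\xi)\,\mu(\dd\xi'),\label{La}\\
\Phi&=\sum_{r=1}^3\sum_uf_r(u)R_{f_{r'}}(u)R_{f_{r''}}(u),\label{Phi}
\end{align}
where $\pi$ runs through the permutations of $\{1,2,3\}$. The integrals converge absolutely by \eqref{ec}. Both expressions are trilinear and invariant under a common shift of the filters. We write $\Lambda_{k,l}$ and $\Phi_{k,l}$ for their values at the filters $\one_{\{u+1\}}-\one_{\{u\}}$ with $u=0$, $k$ and $k+l$. Note that $\Phi_{k,l}$ depends on the triple only through $H$.

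\begin{Theorem}[Law of large numbers]\label{LLN}
Under Assumption~\ref{A}, for all $k,l\ge0$,
\[
\sup_{t\in[T_0,T]}\Big|V^n(t)-\int_{T_0}^tv_s^2\,\dd s\Big|+\sup_{t\in[T_0,T]}\Big|V^n_{k,l}(t)-\int_{T_0}^t(\Lambda_{k,l}\fl_s+\Phi_{k,l}\fc_s)\,\dd s\Big|=O_\PP(\del^\eta).
\]
If $\del=2^{-n}$, the left-hand side tends to zero almost surely.
\end{Theorem}

The statement about $V^n$ is of a known type \cite{Chong,OT}. We include it because it is needed below and comes with the same proof.

\begin{Example}\label{KPZ}
Let $\mathsf h$ be the Cole--Hopf solution of $\partial_t\mathsf h=\frac12\partial_x^2\mathsf h+\frac\beta2(\partial_x\mathsf h)^2+\dot W$ on $\R$, with $\beta\neq0$, standard space--time white noise and bounded Lipschitz initial data. Then
\begin{equation}\label{cubic}
\sum_i\big(\Delta^n_i\mathsf h(\cdot,0)\big)^3\stackrel{\PP}{\longrightarrow}\Big(1-\frac3\pi\Big)\beta\,(T-T_0).
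\end{equation}
After a change of time units, the constant agrees with the short-time third cumulant found in \cite{KL} by exact methods. The cubic variation of fractional Brownian motion with index $\frac14$ is zero. So the two laws are mutually singular, although the paths are locally close \cite{Das}.
\end{Example}

\subsection{What the record determines}

\begin{Proposition}\label{inj}
Let $(d,\ga,\al)$ and $(\wt d,\wt\ga,\wt\al)$ be admissible with $\al/\ga=\wt\al/\wt\ga$, and let $\Lambda$ and $\wt\Lambda$ be their arrays. Suppose that real numbers $\fl,\fc,\wt\fl,\wt\fc$ satisfy
\[
\fl\,\Lambda_{k,l}+\fc\,\Phi_{k,l}=\wt\fl\,\wt\Lambda_{k,l}+\wt\fc\,\Phi_{k,l}\qquad\text{for all }k,l\ge1.
\]
Then $\fl=\wt\fl$ and $\fc=\wt\fc$. If $\fl\ne0$, then also $(d,\ga,\al)=(\wt d,\wt\ga,\wt\al)$.
\end{Proposition}

\begin{Remark}
In particular, $\Lambda$ and $\Phi$ are linearly independent. If the triple is known, we can therefore choose two pairs of lags for which the corresponding $2\times2$ system is invertible. Theorem~\ref{LLN} then gives estimators of $\int_{T_0}^t\fl_s\,\dd s$ and $\int_{T_0}^t\fc_s\,\dd s$ with error $O_\PP(\del^\eta)$, for any volatility field satisfying Assumption~\ref{A}.
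\end{Remark}

We return to \eqref{SHE}. A \emph{model} is a collection $\fm=(d,\ga,\al,\si,b,y_0,I,\vp)$ with the following properties.

\begin{Assumption}\label{B}\hfill
\begin{enumerate}
\item[B1.] The triple $(d,\ga,\al)$ is admissible, $b$ is Lipschitz, and $y_0$ is bounded and Lipschitz.
\item[B2.] The function $\si\in C^2(\R)$ has bounded first and second derivatives.
\item[B3.] Condition A3 holds, and $\si>0$ and $\vp'>0$ on $I$.
\end{enumerate}
\end{Assumption}

Let $P_\fm$ be the law of $X$ on $C([T_0,T])$.

\begin{Theorem}[Identification]\label{rigid}
To each model $\fm$ one can assign a Borel set $\mathcal X_\fm\subset C([T_0,T])$ of nonconstant $\vp(I)$-valued paths, with $P_\fm(\mathcal X_\fm)=1$, such that the following holds. Suppose that $x\in\mathcal X_\fm\cap\mathcal X_{\wt\fm}$, and let $I_x=\vp^{-1}(x([T_0,T]))$. Then:
\begin{enumerate}
\item $\al/\ga=\wt\al/\wt\ga$.
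\item There is an affine map $A$ with slope $A'>0$ such that, on $I_x$,
\begin{equation}\label{affine}
\vp=\wt\vp\circ A,\qquad \wt\si\circ A=A'\si .
\end{equation}
\item If $\si$ is not constant on $I_x$, then $(d,\ga,\al)=(\wt d,\wt\ga,\wt\al)$.
\end{enumerate}
\end{Theorem}

The map $A$ cannot be avoided, since $A(Y)$ again solves an equation of the form \eqref{SHE}. The interval $[T_0,T]$ may be arbitrarily short.

\subsection{What the record does not determine}

\begin{Theorem}[Equivalence]\label{equiv}
Fix an admissible triple and a Lipschitz function $\si\colon\R\to(0,\infty)$. Let $Y$ and $\wt Y$ solve \eqref{SHE} with Lipschitz drifts $b$ and $\wt b$ and bounded Lipschitz initial conditions $y_0$ and $\wt y_0$. Then the laws of $Y(\cdot,0)$ and $\wt Y(\cdot,0)$ on $C([T_0,T])$ are equivalent.
\end{Theorem}

\begin{Corollary}[Classification]\label{class}
Let $\fm$ and $\wt\fm$ be models with $I=\wt I=\R$ and real analytic $\si,\vp,\wt\si,\wt\vp$. Then $P_\fm$ and $P_{\wt\fm}$ are equivalent if all three of the following conditions hold, and mutually singular otherwise:
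\begin{enumerate}
\item $\al/\ga=\wt\al/\wt\ga$;
\item \eqref{affine} holds on $\R$ for some increasing affine map $A$;
\item $\si$ is constant, or $(d,\ga,\al)=(\wt d,\wt\ga,\wt\al)$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
With additive noise the dimension is therefore hidden, however nonlinear $b$ and $\vp$ are. Any variation of $\si$ along the path reveals it. These statements concern the isotropic power-law class above and one sensor. We do not prove a central limit theorem for $V^n_{k,l}$, nor a rate for estimating $d$, $\ga$ and $\al$ jointly.
\end{Remark}

\section{Overview of proofs}\label{overview}

The lemmas of this section are proved in Appendices~\ref{AppB}--\ref{AppD}. Corollary~\ref{class} and Example~\ref{KPZ} are treated in Appendix~\ref{AppE}.

\subsection{Overview of the proof of Theorem~\ref{LLN}}

The path $(Y_t)_{t\in[T_0,T]}$ stays in a compact subinterval of $I$. By localization we may assume that $\vp\in C^3_c(\R)$. In this case we prove a bound of order $\del^\eta$ in $L^2$, which gives both assertions, the second by the Borel--Cantelli lemma.

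Let $K=k+l+1$, and fix $t\ge T_0$ with $t+K\del\le T$. By trilinearity it suffices to treat products $A_1A_2A_3$, where
\[
A_r=X(t+u_r\del)-X(t),\qquad f_r=\one_{\{u_r\}}-\one_{\{0\}},\qquad u_r\in\{1,\dots,K\}.
\]
All estimates will be uniform in $t$.

\subsubsection*{Step 1: Local expansion}
Let $Z$ be the field \eqref{mild} with $y_0=b=0$ and $\si=1$. Put $g_r(s,y)=G(t+u_r\del-s,y)-G(t-s,y)$ and
\begin{gather*}
U_r=\iint g_r\,\dd W,\qquad N_r=\iint g_rZ\,\dd W-Z_tU_r,\\
\Pi=U_1U_2U_3,\qquad Q_1=\sum_rN_rU_{r'}U_{r''},\qquad Q_2=\frac12\sum_rU_r^2U_{r'}U_{r''}.
\end{gather*}

\begin{Lemma}\label{expand}
For every $p$, we have $\|U_r\|_p\lec\del^H$, $\|N_r\|_p+\|A_r-v_tU_r\|_p\lec\del^{2H}$ and
\begin{equation}\label{exp3}
\|A_1A_2A_3-v_t^3\Pi-\fl_tQ_1-\fc_tQ_2\|_p\lec\del^{4H+\eta}.
\end{equation}
The processes $v$, $\fl$ and $\fc$ are bounded and $\eta$-H\"older in $L^p$ on $[0,T]$, and
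\begin{equation}\label{v3}
\|v_{s'}^3-v_s^3-3(\fl_s+\fc_s)(Z_{s'}-Z_s)\|_p\lec|s'-s|^{H+\eta}.
\end{equation}
\end{Lemma}

\subsubsection*{Step 2: Conditional expectations}
The largest term in \eqref{exp3} is $v_t^3\Pi$. Although $\Pi$ is centered, it is correlated with $v_t^3$, and this correlation contributes to the limit. Accordingly, let
\[
\Upsilon_t=\del^{-4H}\big(A_1A_2A_3-\fl_t\,\E[Q_1+3Z_t\Pi]-\fc_t\,\E[Q_2+3Z_t\Pi]\big).
\]
For $j\ge0$, write $\E_j$ for the conditional expectation given $\F_{(t-2^j\del)_+}$. Let $j^*$ be the largest $j$ with $2^j\del\le T_0$.

\begin{Lemma}\label{cond}
We have $\|\Upsilon_t\|_2\lec\del^{-H}$ and, for $0\le j\le j^*$,
\[
\|\E_j\Upsilon_t\|_2\lec\epsilon_j:=\del^\eta+\del^{-H}2^{-j(1-H)}+2^{-j(1/2-H)}.
\]
The same bounds hold for $\del^{-2H}(A_1^2-v_t^2\,\E[U_1^2])$.
\end{Lemma}

\subsubsection*{Step 3: Computing the constants}

\begin{Lemma}\label{means}
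Up to errors of order $\del^a$,
\[
\del^{-4H}\E[Q_1+3Z_t\Pi]=\Lambda,\qquad \del^{-4H}\E[Q_2+3Z_t\Pi]=\Phi,\qquad \del^{-2H}\E[U_1^2]=u_1^{2H}.
\]
\end{Lemma}

\subsubsection*{Step 4: Summation}
Let $t=T_0+i\del$ run through the grid, and decompose
\[
\Upsilon_t=(\Upsilon_t-\E_0\Upsilon_t)+\sum_{j=1}^{j^*}(\E_{j-1}\Upsilon_t-\E_j\Upsilon_t)+\E_{j^*}\Upsilon_t .
\]
Give the first bracket the number $j=0$. The $j$th bracket is $\F_{t+K\del}$-measurable, is centered given $\F_{t-2^j\del}$, and has $L^2$-norm $\lec\epsilon_j$. Along each residue class of $i$ modulo $2^j+K$, these brackets are martingale differences. Applying Doob's inequality to each class gives
\[
\Big\|\sup_{t'}\Big|\del\sum_{t\le t'}\Upsilon_t\Big|\Big\|_2\lec\sum_{j=0}^{j^*}(2^j\del)^{1/2}\epsilon_j+\epsilon_{j^*}\lec\del^\eta+\del^{1/2-H}\lec\del^\eta .
\]
Since $\eta<a$, Lemma~\ref{means} lets us replace the centering by $\Lambda\fl_t+\Phi\fc_t$. The resulting Riemann sum is within $O(\del^\eta)$ of the integral, by the H\"older continuity of $\fl$ and $\fc$. The same argument applies to $V^n$, and Theorem~\ref{LLN} follows.

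\subsection{Overview of the proofs of Proposition~\ref{inj} and Theorem~\ref{rigid}}

For a finite sum $P(\la,\la')=\sum_{k,l\ge0}p_{kl}\ee^{-k\la-l\la'}$, define
\[
\Lambda[P]=\sum p_{kl}\Lambda_{k+1,l+1},\qquad \Phi[P]=\sum p_{kl}\Phi_{k+1,l+1}.
\]
Every $P\in C_c^\infty((0,\infty)^2)$ is a limit of such sums in the norm $\sup|P|+\sup|\partial_\la P|$. This is the $C^1$ version of Weierstrass' theorem in the variables $\ee^{-\la}$ and $\ee^{-\la'}$. Let $\mathbf e\in\R^d$ be a unit vector and $\dd\theta$ the uniform probability measure on the unit sphere. Set
\[
J(\zeta)=\int\frac{1+|\mathbf e+\zeta^{1/\ga}\theta|^{\al-d}}{1+|\mathbf e+\zeta^{1/\ga}\theta|^\ga-\zeta}\,\dd\theta,\qquad
E(\la,\la')=\frac{(1-\ee^{-\la})(1-\ee^{-\la'})(\ee^{-\la'}-\ee^{-\la})}{4\la\la'}.
\]
The function $J$ is continuous on $[0,1)$, and $J(0)=1$.

\begin{Lemma}\label{sector}
The functionals $\Lambda[\cdot]$ and $\Phi[\cdot]$ are continuous in the above norm. If $P\in C_c^\infty$ is supported in $\{0<\la<\la'\}$, their extensions satisfy
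\begin{align*}
\Lambda[P]&=\iint (PE)(\la,\la')\,2J(\la/\la')\,\nu(\dd\la)\,\nu(\dd\la'),\\
\Phi[P]&=\iint (PE)(\la,\la')\,\big(1+(1-\la/\la')^{a-2}\big)\,\nu(\dd\la)\,\nu(\dd\la').
\end{align*}
\end{Lemma}

\begin{Lemma}\label{Jasym}
As $\zeta\uparrow1$, we have $J(\zeta)=o((1-\zeta)^{a-2})$. As $\zeta\downarrow0$,
\begin{equation}\label{J0}
J(\zeta)-\frac2{2-\zeta}\sim\frac{2-\al}4\Big(1+\frac{\ga-\al}d\Big)\zeta^{2/\ga}.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{inj}]
The function $E$ has no zero on the sector, so Lemma~\ref{sector} turns the hypothesis into
\[
2\fl J(\zeta)-2\wt\fl\wt J(\zeta)+(\fc-\wt\fc)\big(1+(1-\zeta)^{a-2}\big)=0,\qquad0<\zeta<1.
\]
Letting $\zeta\uparrow1$ gives $\fc=\wt\fc$, and letting $\zeta\downarrow0$ then gives $\fl=\wt\fl$. If $\fl\ne0$, then $J=\wt J$. The constant in \eqref{J0} is positive because $\al<\ga\le2$. Hence the exponent determines $\ga$, and with it $\al=a\ga$. The constant is strictly decreasing in $d$ and so determines $d$.
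\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
For a continuous $\vp(I)$-valued path $x$, define $v,\fl,\fc$ by \eqref{vlc}, with $Y_t=\vp^{-1}(x(t))$, $\si_t=\si(Y_t)$ and $\si_t^\sharp=\si'(Y_t)$. Let $\mathcal X_\fm$ consist of the paths for which the left-hand side in Theorem~\ref{LLN} tends to zero along $\del=2^{-n}$, for all $k$ and $l$. This Borel set has full measure. It contains no constant path, since $v>0$.

Let $x\in\mathcal X_\fm\cap\mathcal X_{\wt\fm}$. At most one normalization gives the sum of squared increments a positive finite limit, so $H=\wt H$. Differentiating the limits in $t$ shows that $v_t=\wt v_t$ and that the hypothesis of Proposition~\ref{inj} holds at every $t$. In particular, $\fc_t=\wt\fc_t$. Now
\[
\frac{\fc_t}{v_t^4}=\frac{\vp''}{(\vp')^2}(Y_t)=-\big(\log(\vp^{-1})'\big)'(x(t)).
\]
Integrating twice gives $\wt\vp^{-1}=A\circ\vp^{-1}$ on the range of $x$, with $A$ affine and increasing. This is the first identity in \eqref{affine}, and the second follows from $v=\wt v$. If $\si$ is not constant on $I_x$, then $\fl_t\ne0$ for some $t$, and Proposition~\ref{inj} gives (3).
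\end{proof}

\subsection{Overview of the proof of Theorem~\ref{equiv}}

\subsubsection*{Step 1: A weight and a potential}
Fix $m\in(1-\frac a2,1)$. For $\varepsilon\in(0,1)$, let
\[
\varrho(t)=\varepsilon+(T_0-t)_+,\qquad q(t,x)=\big(\varrho(t)^{2/\ga}+|x|^2\big)^{\ga/2},\qquad h=q^m .
\]
Then $q$ is comparable to $\varrho(t)+|x|^\ga$, and $h(t,0)=\varepsilon^m$ for $t\ge T_0$.

Given $\vartheta\in(0,\frac12)$, choose smooth functions $\chi_\iota\ge0$ and points $x_\iota\in\operatorname{supp}\chi_\iota$ such that
\[
\operatorname{supp}\chi_\iota\subset\{x:0<|x|\le2,\ |x-x_\iota|\le\vartheta|x_\iota|\},\qquad \one_{\{0<|x|\le1\}}\le\sum_\iota\chi_\iota\le1 .
\]
We take this family to consist of the dilates $\chi(2^j\cdot)$, $j\ge0$, of finitely many functions. It is obtained by cutting the generator of a dyadic partition of unity into small pieces. With a constant $K_0$, put
\[
V_\iota(t,x)=K_0\one_{\{t\ge T_0/2\}}\frac{\chi_\iota(x)}{q(t,x_\iota)},\qquad V=\sum_\iota V_\iota .
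\]
On $\operatorname{supp}\chi_\iota$, the ratio $q(t,x)/q(t,x_\iota)$ lies in $[\frac14,4]$. Thus $0\le V\le4K_0/q\le4K_0/\varepsilon$.

Let $G^V(t,x;s,y)$ be the fundamental solution of $\partial_t-\LL+V$, and let $S_{s,t}$ be the associated operator. By the Feynman--Kac formula, $0\le G^V(t,x;s,y)\le G(t-s,x-y)$. For a function $g$ on $\R^d$, write
\[
|g|_F^2=\iint|g(y)|\,|g(y')|\,F(y-y')\,\dd y\,\dd y' .
\]

\begin{Lemma}\label{killed}
One can fix $K_0$ so that, uniformly in $\varepsilon$, $\vartheta$, $x$ and $0\le s<t\le T$,
\begin{gather}
S_{s,t}h(s,\cdot)+\int_0^tS_{u,t}\Big(h+\frac hq\Big)(u,\cdot)\,\dd u\lec h(t,\cdot),\label{super}\\
|G^V(t,x;s,\cdot)h(s,\cdot)|_F\lec(t-s)^{-a/2}h(t,x).\label{superF}
\end{gather}
\end{Lemma}

\subsubsection*{Step 2: The controlled equation}
For $\omega\in(0,1)$, let $\Theta$ be the projection of $\R$ onto $[1-\omega,1+\omega]$. With the same noise as for $Y$, consider
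\begin{equation}\label{ctrl}
\begin{gathered}
\partial_t\wh Y=\LL\wh Y+\wt b(\wh Y)+\si(\wh Y)\dot W+D,\qquad\wh Y(0,\cdot)=\wt y_0,\\
D(t,x)=\sum_\iota V_\iota(t,x)\,\Theta\bigg(\frac{\si(\wh Y(t,x))}{\si(\wh Y(t,x_\iota))\vee\vartheta}\bigg)\,w(t,x_\iota),\qquad w=Y-\wh Y .
\end{gathered}
\end{equation}
The feedback $D$ is close to $Vw$. As long as neither of the truncations $\Theta$ and $\vee\,\vartheta$ is active, it equals $\si(\wh Y)\psi$, where
\[
\psi(t,x)=\sum_\iota V_\iota(t,x)\frac{w(t,x_\iota)}{\si(\wh Y(t,x_\iota))\vee\vartheta}.
\]

\begin{Lemma}\label{coupling}
Equation \eqref{ctrl} has a continuous mild solution. Fix $p>(d+1)/H$. There are $\omega,\vartheta_0>0$ such that, uniformly in $\varepsilon\in(0,1)$ and $\vartheta\le\vartheta_0$,
\[
\|w(z)\|_p\lec h(z),\qquad\|\wh Y(z)\|_p\lec1,\qquad\|\wh Y(z')-\wh Y(z)\|_p\lec[z'-z]^H .
\]
\end{Lemma}

By Kolmogorov's criterion, the restrictions of $\wh Y$ to $[0,T]\times\{|x|\le2\}$ form a tight family of continuous functions. This has two consequences. First, $\wh Y(\cdot,0)\to Y(\cdot,0)$ uniformly on $[T_0,T]$ in probability as $\varepsilon\to0$. Second, since $\si$ is positive and continuous, the probability that a truncation is ever active on the support of some $\chi_\iota$ is at most a number $\pi_\vartheta$. This number does not depend on $\varepsilon$ and tends to zero with $\vartheta$.

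\subsubsection*{Step 3: Change of measure}
The spatial Cameron--Martin norm of the noise is given by $|g|_*^2=\mathrm{const}\cdot\int|\wh g(\xi)|^2|\xi|^{d-\al}\,\dd\xi$, where $\wh g$ is the Fourier transform. It satisfies $|\chi(2^j\cdot)|_*=2^{-j\al/2}|\chi|_*$. Lemma~\ref{coupling} gives $\|w(t,x_\iota)\|_2/q(t,x_\iota)\lec|x_\iota|^{-\ga(1-m)}$. Since $\ga(1-m)<\al/2$, summing over the dyadic scales yields
\[
\E\int_0^T|\psi(t,\cdot)|_*^2\,\dd t\le C_\vartheta,\qquad\text{uniformly in }\varepsilon .
\]

Let $\tau$ be the first time at which a truncation is active or $\int_0^t|\psi|_*^2\,\dd s$ reaches a level $R$. By Girsanov's theorem, $\dot W+\psi\one_{\{t\le\tau\}}$ is a copy of $\dot W$ on $[0,T]$ under an equivalent measure $\mathbb Q$, with $\E_{\mathbb Q}[(\dd\PP/\dd\mathbb Q)^2]\le\ee^R$. By uniqueness, $\wh Y$ agrees up to time $\tau$ with the solution of the equation for $\wt Y$ driven by this shifted noise.

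Let $P$ and $\wt P$ be the two laws in the theorem, and let $O\subset C([T_0,T])$ be open. The portmanteau theorem and the Cauchy--Schwarz inequality give
\[
P(O)\le\liminf_{\varepsilon\to0}\PP(\wh Y(\cdot,0)\in O)\le\pi_\vartheta+\frac{C_\vartheta}R+\ee^{R/2}\wt P(O)^{1/2}.
\]
A $\wt P$-null set is contained in open sets of arbitrarily small $\wt P$-measure, so its $P$-measure is at most $\pi_\vartheta+C_\vartheta/R$. Letting $R\to\infty$ and then $\vartheta\to0$ shows that $P\ll\wt P$. Exchanging the two equations completes the proof.

\appendix

\section{Heat kernel estimates}\label{AppA}

Let $\ov G(u,y)=u^{-d/\ga}(1+u^{-1/\ga}|y|)^{-d-\ga}$. We have $G(1,y)+(1+|y|)|\nabla G(1,y)|\lec\ov G(1,y)$. This is elementary for $\ga=2$; see \cite{BJ} for $\ga<2$. By scaling,
\begin{equation}\label{Gb}
G(u,y)+u|\partial_uG(u,y)|+u^{1/\ga}|\nabla G(u,y)|\lec\ov G(u,y).
\end{equation}
For $0\le\theta<1$, the function $\ov G(1,y)|y|^{\ga\theta}$ is bounded and integrable. Scaling again gives
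\begin{equation}\label{Gm}
\int\ov G(u,y)|y|^{\ga\theta}\,\dd y\lec u^\theta,\qquad\big|\ov G(u,\cdot)|\cdot|^{\ga\theta}\big|_F\lec u^{\theta-a/2}.
\end{equation}
Stochastic integrals of a predictable field $\phi$ are always estimated by the Burkholder--Davis--Gundy and Minkowski inequalities in the form
\[
\Big\|\iint\phi\,\dd W\Big\|_p^2\lec\int\big|\,\|\phi(s,\cdot)\|_p\big|_F^2\,\dd s .
\]

Fix $(t,x)$, a scale $\delta\in(0,1]$ and $K\ge1$. For $j\ge0$, put $\delta_j=2^j\delta$ and $t_j=(t-\delta_j)_+$. Define the time slabs
\[
I_0=(t_0,t+K\delta],\qquad I_j=(t_j,t_{j-1}]\quad(j\ge1).
\]
Sums over $j$ stop at the first index with $t_j=0$, so that $\delta_j\lec1$ in all of them.

\begin{Lemma}\label{slab}
Let $g(s,y)=G(t''-s,x''-y)-G(t'-s,x'-y)$, where $t',t''\in[t,t+K\delta]$ and $|x'-x|^\ga,|x''-x|^\ga\le\delta$. For $0\le\theta<1$,
\[
\Big(\int_{I_j}\big|g(s,\cdot)(\delta_j+|\cdot-x|^\ga)^\theta\big|_F^2\,\dd s\Big)^{1/2}\lec2^{-j/2}\delta_j^{H+\theta},\qquad\int_{I_j}\!\int|g|\,\dd y\,\dd s\lec2^{-j/2}\delta_j .
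\]
If $x'=x''$, both bounds hold with $2^{-j}$ in place of $2^{-j/2}$.
\end{Lemma}

\begin{proof}
For $j=0$, apply \eqref{Gm} to the two kernels separately. For $j\ge1$ and $s\in I_j$, both $t'-s$ and $t''-s$ are comparable to $\delta_j$. Hence \eqref{Gb} gives
\begin{equation}\label{gpoint}
|g(s,y)|\lec\big(2^{-j}+2^{-j/\ga}\one_{\{x'\ne x''\}}\big)\ov G(\delta_j,y-x).
\end{equation}
Now use \eqref{Gm}, $\ga\le2$ and $1-a=2H$.
\end{proof}

\section{Details for the proof of Theorem~\ref{LLN}}\label{AppB}

\begin{Lemma}\label{first}
If $y_0$ is bounded and Lipschitz and $b,\si$ are bounded in $L^p$, then $\|Y(z')-Y(z)\|_p\lec[z'-z]^H$. Under A1 and A2, the fields $\si$ and $\varsigma=\si\si^\sharp$ have increments of $L^p$-norm $\lec[z'-z]^\eta$, and
\begin{align}
\|Y(z')-Y(z)-\si(z)(Z(z')-Z(z))\|_p&\lec[z'-z]^{H+\eta},\label{Y1}\\
\|\si(z')-\si(z)-\varsigma(z)(Z(z')-Z(z))\|_p&\lec[z'-z]^{H+\eta}.\label{s1}
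\end{align}
\end{Lemma}

\begin{proof}
All fields are bounded in $L^p$, so we may assume that $\delta=[z'-z]\le1$. Suppose first that $z=(t,x)$ is the earlier point, and let $g$ be the kernel of $Y(z')-Y(z)$. The initial condition contributes $O(\delta^{1/\ga})$, since $G$ has a finite first moment. By Lemma~\ref{slab}, the drift contributes $\sum_j2^{-j/2}\delta_j\lec\delta^{1/2}$ and the noise contributes $\sum_j2^{-j/2}\delta_j^H\lec\delta^H$. This proves the first claim, which includes $Z$. The bounds on the increments of $\si$ and $\varsigma$ follow from it and A2.

The noise part of the difference in \eqref{Y1} is
\[
\sum_j\Big[\int_{I_j}\!\int g\,(\si-\si(t_j,x))\,\dd W+(\si(t_j,x)-\si(z))\int_{I_j}\!\int g\,\dd W\Big].
\]
Its norm is $\lec\sum_j2^{-j/2}\delta_j^{H+\eta}\lec\delta^{H+\eta}$, because $H+\eta<\frac12$. Exchanging $z$ and $z'$ costs the product of an increment of $\si$ and one of $Z$, which has the same order. Finally, \eqref{s1} follows from \eqref{Y1} and A2.
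\end{proof}

From now on, the slabs are taken with $x=0$ and $\delta=\del$, and $O(\cdot)$ refers to every $L^p$-norm. We have $U_r=\sum_jU_r^j$ and $N_r=\sum_jN_r^j$, where
\[
U_r^j=\int_{I_j}\!\int g_r\,\dd W,\qquad N_r^j=\int_{I_j}\!\int g_r\,(Z-Z_{t_j})\,\dd W+(Z_{t_j}-Z_t)U_r^j .
\]
By Lemma~\ref{slab},
\begin{equation}\label{UN}
U_r^j=O(2^{-j}\delta_j^H),\qquad N_r^j=O(2^{-j}\delta_j^{2H}).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{expand}]
Summing \eqref{UN} gives the bounds on $U_r$ and $N_r$. Next,
\begin{align*}
\int_{I_j}\!\int g_r\si\,\dd W-\si_tU_r^j-\varsigma_tN_r^j
&=\int_{I_j}\!\int g_r\big[\si-\si_{t_j}-\varsigma_{t_j}(Z-Z_{t_j})\big]\,\dd W\\
&\quad+(\varsigma_{t_j}-\varsigma_t)\int_{I_j}\!\int g_r\,(Z-Z_{t_j})\,\dd W\\
&\quad+\big[\si_{t_j}-\si_t-\varsigma_t(Z_{t_j}-Z_t)\big]U_r^j .
\end{align*}
By Lemmas~\ref{slab} and \ref{first}, each line is $O(2^{-j}\delta_j^{2H+\eta})$. These bounds sum to $O(\del^{2H+\eta})$, since $2H+\eta<1$. The drift contributes $O(\del|\log\del|)$ to the increment of $Y$. The initial condition contributes $O(\del)$, by \eqref{Gb} and $t\ge T_0$. Therefore
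\[
Y_{t+u_r\del}-Y_t=\si_tU_r+\varsigma_tN_r+O(\del^{2H+\eta}).
\]
Taylor's formula and $\eta\le H$ give
\[
A_r=v_tU_r+\vp'(Y_t)\varsigma_tN_r+\tfrac12\vp''(Y_t)\si_t^2U_r^2+O(\del^{2H+\eta}),
\]
and multiplying three such expansions gives \eqref{exp3}. The H\"older bounds follow from Lemma~\ref{first}. By \eqref{Y1} and \eqref{s1},
\[
v_{s'}-v_s=\big(\vp''(Y_s)\si_s^2+\vp'(Y_s)\varsigma_s\big)(Z_{s'}-Z_s)+O(|s'-s|^{H+\eta}).
\]
The coefficient here, multiplied by $3v_s^2$, equals $3(\fc_s+\fl_s)$. This proves \eqref{v3}.
\end{proof}

Put $t_{-1}=t$ and $\E_{-1}=\E[\,\cdot\,|\F_t]$, and define
\[
Q_3=\sum_{i\ge0}(Z_{t_{i-1}}-Z_{t_i})\,\E_{i-1}\Pi .
\]
Since $Z$ vanishes at time $0$, we have $\E[Q_3]=\E[Z_t\Pi]$.

\begin{Lemma}\label{gauss}
For $j\ge-1$,
\begin{equation}\label{EPi}
\E_j\Pi=O(\del^{3H}2^{-j(1-H)}),\qquad\E_jU_1^2-\E[U_1^2]=O(\del^{2H}2^{-j(1-H)}).
\end{equation}
For $-1\le j\le j^*$ and $Q\in\{Q_1,Q_2,Q_3\}$,
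\begin{equation}\label{EQ}
\E_jQ-\E[Q]=O(\del^{4H}2^{-j(1/2-H)}).
\end{equation}
\end{Lemma}

\begin{proof}
Let $j\ge0$. Mark with a star each quantity computed from the noise $\one_{\{s>t_j\}}W$ instead of $W$. Starred variables are independent of $\F_{t_j}$, so $\|\E_jQ-\E[Q]\|_p\le2\|Q-Q^*\|_p$, and likewise for $\Pi$ and $U_1^2$. By \eqref{UN},
\[
U_r-U_r^*=O(\del^H2^{-j(1-H)}),\qquad\Pi-\Pi^*=O(\del^{3H}2^{-j(1-H)}).
\]
As $\E[\Pi]=0$, this proves \eqref{EPi}, and also \eqref{EQ} for $Q_2$.

Let $Z^\circ=Z-Z^*=\E_jZ$. We claim that, for $0\le i\le j\le j^*$ and $s\in[t_i,t+K\del]$,
\begin{equation}\label{old}
Z^\circ(s,y)-Z^\circ(t_i,0)=O\big(\delta_j^{H-1/2}(\delta_i+|y|^\ga)^{1/2}\big).
\end{equation}
For $i=j$, this follows from the H\"older bound for $Z$. For $i<j$, we have $t_i-t_j\ge\delta_j/2$. With $\la=|\xi|^\ga$, the variance of this Gaussian variable is then at most
\[
\int\frac{\ee^{-\la\delta_j}}{2\la}\big|\ee^{\mathrm i\xi\cdot y-\la(s-t_i)}-1\big|^2\mu(\dd\xi)\lec(\delta_i+|y|^\ga)\int\ee^{-\la\delta_j}\,\nu(\dd\la)\lec(\delta_i+|y|^\ga)\delta_j^{-a}.
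\]
This proves \eqref{old}.

Using \eqref{old} and Lemma~\ref{slab} for $i\le j$, and \eqref{UN} for $i>j$, we obtain
\[
\|N_r-N_r^*\|_p\lec\sum_{i\le j}2^{-i}\delta_i^{H+1/2}\delta_j^{H-1/2}+\sum_{i>j}2^{-i}\delta_i^{2H}\lec\del^{2H}2^{-j(1/2-H)}.
\]
This settles $Q_1$. In $Q_3^*$ the terms with $i>j$ vanish. In the other terms we replace first $Z$ and then $\Pi$ by its starred version, which gives
\[
\del^{-3H}\|Q_3-Q_3^*\|_p\lec\sum_{i\le j}\Big(\delta_i^{1/2}\delta_j^{H-1/2}2^{-i(1-H)}+\delta_i^H2^{-j(1-H)}\Big)+\sum_{i>j}\delta_i^H2^{-i(1-H)}.
\]
The right-hand side is $\lec\del^H2^{-j(1/2-H)}$. For $j=-1$, all claims follow from the sizes of the variables themselves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cond}]
The first bound is immediate from Lemma~\ref{expand}. For an adapted process $\phi$ and a random variable $Q$, the tower property gives
\begin{equation}\label{tele}
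\E_j[\phi_tQ]=\phi_{t_j}\E_jQ+\sum_{i=0}^j\E_j\big[(\phi_{t_{i-1}}-\phi_{t_i})\,\E_{i-1}Q\big].
\end{equation}
Suppose that $\phi$ is bounded and $\eta$-H\"older in every $L^p$. Since $\eta<\frac12-H$, \eqref{EQ} and \eqref{tele} yield
\begin{equation}\label{weighted}
\E_j\big[\phi_t(Q_r-\E[Q_r])\big]=\del^{4H}\,O\big(2^{-j(1/2-H)}+\del^\eta\big),\qquad r=1,2,3.
\end{equation}
The same argument with $\phi=v^2$ and $U_1^2$ proves the last assertion of the lemma.

Now apply \eqref{tele} to $v_t^3\Pi$. The first term is $O(\del^{3H}2^{-j(1-H)})$. In the sum, \eqref{v3} and the H\"older continuity of $\fl+\fc$ allow us to replace $v^3_{t_{i-1}}-v^3_{t_i}$ by $3(\fl_t+\fc_t)(Z_{t_{i-1}}-Z_{t_i})$. The total error is of order
\[
\sum_i\delta_i^{H+\eta}\del^{3H}2^{-i(1-H)}\lec\del^{4H+\eta}.
\]
Adding the terms of $Q_3$ with $i>j$ costs $O(\del^{4H}2^{-j(1-2H)})$. Hence
\[
\E_j\big[v_t^3\Pi-3(\fl_t+\fc_t)Q_3\big]=O(\del^{4H}\epsilon_j).
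\]
Combine this with \eqref{exp3} and \eqref{weighted}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{means}]
With $\la=|\xi'|^\ga$,
\begin{equation}\label{cov}
\E[Z(s,y)Z(s',0)]=\int\ee^{\mathrm i\xi'\cdot y}\,\frac{\ee^{-\la|s-s'|}-\ee^{-\la(s+s')}}{2\la}\,\mu(\dd\xi').
\end{equation}
By definition, $Q_1+3Z_t\Pi=\sum_rU_{r'}U_{r''}\iint g_rZ\,\dd W$. Gaussian integration by parts shows that its expectation is
\[
\sum_\pi\int_0^\infty\!\!\iint g_{\pi(1)}(s,y)\,\E[Z(s,y)U_{\pi(3)}]\,g_{\pi(2)}(s,y')\,F(y-y')\,\dd y\,\dd y'\,\dd s .
\]
Insert \eqref{cov} and take spatial Fourier transforms. Then replace $s$ by $t+\del s$ and multiply the frequencies by $\del^{-1/\ga}$. The result is $\del^{2-2a}=\del^{4H}$ times \eqref{La}, with two modifications. The time integral is restricted to $s>-L$, where $L=t/\del$, and $c_f$ is changed by a term of size $\lec\ee^{-\la L}$. We also have $\int_{-\infty}^{-L}|e_f(s,\la)|\,\dd s\lec\ee^{-\la L}$. By \eqref{ec}, each modification has an effect $\lec\int\ee^{-\la L}\nu(\dd\la)\lec\del^a$.

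In the same way, $\E[Z_{t+u\del}U_r]=\del^{2H}(R_{f_r}(u)+O(\del^a))$ for $0\le u\le K$. This gives the value of $\E[U_1^2]$. Finally,
\[
Q_2+3Z_t\Pi=\frac12\sum_r(Z^2_{t+u_r\del}-Z_t^2)U_{r'}U_{r''}.
\]
By Wick's formula, its expectation is
\[
\sum_r\sum_uf_r(u)\,\E[Z_{t+u\del}U_{r'}]\,\E[Z_{t+u\del}U_{r''}]+\frac12\sum_r\E[Z^2_{t+u_r\del}-Z_t^2]\,\E[U_{r'}U_{r''}].
\]
The first sum equals $\del^{4H}(\Phi+O(\del^a))$. Since $\E[Z_t^2]=\frac12(2t)^{2H}$ and $t\ge T_0$, the second is of order $\del^{1+2H}=\del^{4H+a}$.
\end{proof}

\section{Details for the proof of Proposition~\ref{inj}}\label{AppC}

\begin{proof}[Proof of Lemma~\ref{sector}]
For the lags $(k+1,l+1)$, let $f_1,f_2,f_3$ be the increments over $[-k-1,-k]$, $[0,1]$ and $[l+1,l+2]$. For the increment $f$ over $[u,u+1]$,
\begin{equation}\label{explicit}
\begin{aligned}
e_f(s,\la)=2\la c_f(s,\la)&=-(1-\ee^{-\la})\ee^{-\la(u-s)},&&s<u,\\
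e_f(s,\la)&=\ee^{-\la(u+1-s)},&&u\le s<u+1,\\
e_f(s,\la)=0,\quad 2\la c_f(s,\la)&=(1-\ee^{-\la})\ee^{-\la(s-u-1)},&&s\ge u+1 .
\end{aligned}
\end{equation}
The formula for $c_f$ in the first line extends to $s=u$ by continuity. In each term of \eqref{La}, let $\la_r$ be the second argument of the factor belonging to $f_r$. We split the time integral at $-k$ and $0$.

On $s<-k$, substitute $s-k$ for $s$. By \eqref{explicit}, the integrand becomes $\ee^{-k(\la_2+\la_3)-l\la_3}$ times its value for $k=l=0$. This part of $\Lambda[P]$ is thus the integral of $P(\la_2+\la_3,\la_3)$ against a finite signed measure. It is continuous, and it vanishes when $P$ is supported in the sector.

On $s>-k$ we have $e_{f_1}=0$. Only the two permutations with $\pi(3)=1$ remain, and their integrands vanish for $s>1$. In the one with $\pi(1)=3$, substitute $-\xi-\xi'$ for $\xi$. Both terms then have
\[
\la_1=|\xi'|^\ga,\qquad\la_2=|\xi+\xi'|^\ga,\qquad\la_3=|\xi|^\ga .
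\]
Introduce the measure
\[
\mathsf M(\dd\xi,\dd\xi')=\frac{(1-\ee^{-\la_1})(1-\ee^{-\la_3})}{2\la_1}\Big(1+\frac{|\xi+\xi'|^{\al-d}}{|\xi|^{\al-d}}\Big)\mu(\dd\xi)\,\mu(\dd\xi').
\]
By \eqref{explicit}, the ranges $-k<s<0$ and $0<s<1$ contribute, respectively,
\[
\int(1-\ee^{-\la_2})\ee^{-\la_3}\,\frac{P(\la_1,\la_3)-P(\la_2+\la_3,\la_3)}{\la_2+\la_3-\la_1}\,\dd\mathsf M
\quad\text{and}\quad
-\int\frac{\ee^{-\la_1}-\ee^{-\la_2-\la_3}}{\la_2+\la_3-\la_1}\,P(\la_1,\la_3)\,\dd\mathsf M .
\]
The second expression is $\lec\sup|P|$, by the absolute convergence of \eqref{La}. The first is at most $\sup|\partial_\la P|\int\ee^{-\la_3}\,\dd\mathsf M$ in absolute value. This integral is finite, because $\int|\xi+\xi'|^{\al-d}\ee^{-|\xi|^\ga}\dd\xi$ is bounded in $\xi'$ and $\nu$ integrates $1\wedge\la^{-1}$. So $\Lambda[\cdot]$ is continuous, and these formulas describe its extension.

If $P$ is supported in the sector, then $P(\la_2+\la_3,\la_3)=0$, and the two contributions add up to
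\[
\int\frac{\ee^{-\la_3}-\ee^{-\la_1}}{\la_2+\la_3-\la_1}\,P(\la_1,\la_3)\,\dd\mathsf M .
\]
In polar coordinates, $|\xi+\xi'|=|\xi|\,|\mathbf e+(\la_1/\la_3)^{1/\ga}\theta|$. Averaging over $\theta$ gives the stated formula for $\Lambda[P]$.

In \eqref{Phi}, write each $R_f$ as a $\nu$-integral of $c_f$ and use \eqref{explicit} again. The term $r=1$ depends on the lags through $\ee^{-k(\la_2+\la_3)-l\la_3}$ and vanishes on the sector. For the other two terms,
\begin{align*}
\sum_uf_2(u)\,c_{f_1}(u,\la)\,c_{f_3}(u,\la')&=\ee^{-k\la-l\la'}E(\la,\la'),\\
\sum_uf_3(u)\,c_{f_1}(u,\la)\,c_{f_2}(u,\la'-\la)&=\ee^{-k\la-l\la'}E(\la,\la')\frac{\la'}{\la'-\la}\qquad(\la<\la').
\end{align*}
All three terms correspond to finite signed measures, by \eqref{ec}. The density of $\nu$ at $\la'-\la$ is $(1-\la/\la')^{a-1}$ times its density at $\la'$. This gives the formula for $\Phi[P]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Jasym}]
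Let $\rho=\zeta^{1/\ga}$. Since $\ga>1$, we can choose $a'$ with $a<a'<\al\wedge1$. For $\zeta$ near $1$,
\[
1-\zeta+|\mathbf e+\theta|\lec|\mathbf e+\rho\theta|\le2 .
\]
The denominator in $J$ is at least $1-\zeta$, so
\[
J(\zeta)\lec\frac1{1-\zeta}\int(1-\zeta+|\mathbf e+\theta|)^{a'-d}\,\dd\theta\lec(1-\zeta)^{a'-2}.
\]
This proves the first claim, including the case $d=1$.

For the second, $J(\zeta)$ is the mean of $\phi_\zeta(\xi)=(1+|\xi|^{\al-d})/(1+|\xi|^\ga-\zeta)$ over the sphere with center $\mathbf e$ and radius $\rho$. This function is jointly smooth near $(\zeta,\xi)=(0,\mathbf e)$. Hence
\[
J(\zeta)=\phi_\zeta(\mathbf e)+\frac{\rho^2}{2d}\big(\Delta\phi_0(\mathbf e)+o(1)\big),\qquad\phi_\zeta(\mathbf e)=\frac2{2-\zeta}.
\]
As a function of $\log|\xi|$, the first two derivatives of $\phi_0$ at $|\xi|=1$ are $\frac12(\al-d-\ga)$ and $\frac12(\al-d-\ga)(\al-d)$. The Laplacian is the second plus $d-2$ times the first. So $\Delta\phi_0(\mathbf e)=\frac12(2-\al)(d+\ga-\al)$, which proves \eqref{J0}.
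\end{proof}

\section{Details for the proof of Theorem~\ref{equiv}}\label{AppD}

Constants in this section do not depend on $\varepsilon$, $\vartheta$ or $\omega$ unless we say so. We repeatedly use
\begin{equation}\label{hsub}
h(z')\lec h(z)+[z'-z]^m,\qquad r^m\le h+r\,\frac hq\quad(r>0).
\end{equation}
The second inequality follows by distinguishing $q\ge r$ from $q<r$.

\begin{proof}[Proof of Lemma~\ref{killed}]
With $\langle x\rangle=(1+|x|^2)^{1/2}$, we have $|\LL\langle x\rangle^{\ga m}|\lec\langle x\rangle^{\ga m-\ga}$. For $\ga=2$, differentiate. For $\ga<2$, split the singular integral defining $\LL$ at distance $\langle x\rangle/2$, and use the second derivative on the inner part and $m<1$ on the outer part. By scaling and $|\partial_tq|\le1$, there is thus a constant $C_0$ with
\[
|\partial_th|+|\LL h|\le C_0\,h/q .
\]
Take $K_0=8C_0$. Then $V\ge2C_0/q$ if $t\ge T_0/2$ and $0<|x|\le1$. If $t<T_0/2$ or $|x|>1$, then $q$ is bounded below. So there is $C_1$ such that, almost everywhere,
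\[
C_0\,h/q\le\tfrac12Vh+C_1h,\qquad\text{and hence}\qquad(\partial_t-\LL+V)(\ee^{C_1t}h)\ge\tfrac12V\ee^{C_1t}h .
\]
Duhamel's formula, which applies to $h$ by \eqref{Gm}, gives
\[
S_{s,t}h(s,\cdot)+\frac12\int_s^tS_{u,t}(Vh)(u,\cdot)\,\dd u\le\ee^{C_1T}h(t,\cdot).
\]
Since $h/q\lec Vh+h$ almost everywhere, \eqref{super} follows.

The function $u\mapsto S_{u,t}1$ is nondecreasing. For $0<r\le t$, \eqref{hsub} and \eqref{super} therefore yield
\begin{equation}\label{survive}
r^mS_{t-r,t}1\le\frac1r\int_{t-r}^tS_{u,t}\Big(h+r\frac hq\Big)(u,\cdot)\,\dd u\lec h(t,\cdot).
\end{equation}
Now let $r=(t-s)/2$. The Chapman--Kolmogorov identity gives
\[
G^V(t,x;s,y)\le\int G^V(t,x;t-r,y')\,G(r,y'-y)\,\dd y' .
\]
By \eqref{Gm} and \eqref{hsub}, $|G(r,y'-\cdot)h(s,\cdot)|_F\lec r^{-a/2}(h(t-r,y')+r^m)$. Minkowski's inequality, \eqref{super} and \eqref{survive} now give \eqref{superF}.
\end{proof}

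\begin{proof}[Proof of Lemma~\ref{coupling}]
\emph{Existence.} Fix $\varepsilon$ and $\vartheta$, and truncate the factors $w(t,x_\iota)$ in $D$ at some level. The feedback is then globally Lipschitz for the norm $\sup_x\|\cdot\|_p$, so Picard iteration gives a unique continuous solution. Because
\[
|D(t,x)|\le\frac{2K_0}\varepsilon\sum_\iota\chi_\iota(x)|w(t,x_\iota)|,
\]
Gronwall's lemma and Lemma~\ref{first} give moment and H\"older bounds that do not depend on the level. The suprema of the solutions over $[0,T]\times\{|x|\le2\}$ are therefore tight. The solutions for two levels agree until the lower level is reached, so they patch to a solution of \eqref{ctrl} with bounded moments. Since $h\ge\varepsilon^m$,
\[
M(t)=1+\sup_{s\le t}\sup_x\frac{\|w(s,x)\|_p}{h(s,x)}<\infty .
\]

\emph{Oscillation on one cell.} Let $t\ge T_0/2$ and $x\in\operatorname{supp}\chi_\iota$. We claim that
\begin{equation}\label{osc}
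\|w(t,x)-w(t,x_\iota)\|_p\lec\vartheta^{H/2}M(t)h(t,x).
\end{equation}
Put $r=q(t,x)\wedge(T_0/2)$, which is comparable to $q(t,x)$ because $|x|\le2$. Write the mild equation for $w$ with kernel $G$, starting from time $t-r$. Its initial value and its noise coefficient $\si(Y)-\si(\wh Y)$ have $L^p$-norm $\lec M(t)h$. Its drift $b(Y)-\wt b(\wh Y)-D$ has $L^p$-norm $\lec M(t)(h+h/q)$; here we use $1\le h+h/q$. Since $|x-x_\iota|^\ga\lec\vartheta r$, \eqref{Gb} gives
\[
|G(u,x-y)-G(u,x_\iota-y)|\lec(\vartheta r/u)^{H/2}\big(\ov G(u,x-y)+\ov G(u,x_\iota-y)\big).
\]
For $u\le r$, we also have
\begin{gather*}
\int\ov G(u,x-y)h(t-u,y)\,\dd y+u^{a/2}\big|\ov G(u,x-\cdot)h(t-u,\cdot)\big|_F\lec h(t,x),\\
\int\ov G(u,x-y)\frac hq(t-u,y)\,\dd y\lec\frac hq(t,x),
\end{gather*}
and likewise at $x_\iota$. The first line follows from \eqref{Gm} and \eqref{hsub}. For the second, note that $h/q=q^{m-1}$ and $q(t-u,y)\ge q(t,y)$. This settles the case $\varrho(t)\ge|x|^\ga$ and, in general, the region $|y|\ge|x|/2$. On the remaining region, use $\ov G(u,x-y)\lec|x|^{-d}$ and $q^{m-1}\le|y|^{-\ga(1-m)}$, where $\ga(1-m)<d$.

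After division by $\vartheta^{H/2}M(t)h(t,x)$, the initial value, the drift and the noise thus contribute at most constant multiples of
\[
1,\qquad\frac1r\int_0^r\Big(\frac ru\Big)^{H/2}\dd u,\qquad\Big(\int_0^r\Big(\frac ru\Big)^Hu^{-a}\,\dd u\Big)^{1/2}.
\]
All three are bounded, since $H+a<1$. This proves \eqref{osc}.

\emph{The weighted bound.} By \eqref{osc} and $|\Theta-1|\le\omega$,
\[
\|(D-Vw)(t,x)\|_p\lec(\omega+\vartheta^{H/2})M(t)\frac hq(t,x).
\]
Since $V$ is bounded and deterministic, we may rewrite the mild equation with the kernel $G^V$:
\begin{align*}
w(t,x)&=S_{0,t}(y_0-\wt y_0)(x)+\int_0^tS_{s,t}\big[b(Y)-\wt b(\wh Y)-(D-Vw)\big](s,\cdot)(x)\,\dd s\\
&\quad+\int_0^t\!\!\int G^V(t,x;s,y)\big(\si(Y)-\si(\wh Y)\big)(s,y)\,W(\dd s,\dd y).
\end{align*}
We have $h(0,\cdot)\ge T_0^m$ and $\|b(Y)-\wt b(\wh Y)\|_p\lec1+\|w\|_p$. Lemma~\ref{killed} and the monotonicity of $M$ give
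\[
M(t)\le C+C(\omega+\vartheta^{H/2})M(t)+C\int_0^tM(s)\,\dd s+C\Big(\int_0^t(t-s)^{-a}M(s)^2\,\dd s\Big)^{1/2}.
\]
Choose $\omega$ and $\vartheta_0$ with $C(\omega+\vartheta_0^{H/2})\le\frac12$. Then $M(t)^2\lec1+\int_0^t(t-s)^{-a}M(s)^2\,\dd s$, and Gronwall's lemma for weakly singular kernels shows that $M(T)\lec1$.

\emph{Uniform regularity.} It follows that $\|D(t,y)\|_p\lec|y|^{-\ga(1-m)}$. By scaling,
\[
\sup_x\int\ov G(u,x-y)|y|^{-\ga(1-m)}\,\dd y\lec u^{m-1}.
\]
So the space--time convolution of $G$ and $D$ is bounded in $L^p$. By \eqref{gpoint} and $m>\frac12$, its increments at distance $\delta=[z'-z]\le1$ have norm $\lec\sum_j2^{-j/2}\delta_j^m\lec\delta^{1/2}$. Gronwall's lemma applied to \eqref{ctrl} now bounds $\wh Y$ in $L^p$, and Lemma~\ref{first} bounds the increments of the remaining terms in its mild equation.
\end{proof}

\section{Proofs of Corollary~\ref{class} and Example~\ref{KPZ}}\label{AppE}

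\begin{proof}[Proof of Corollary~\ref{class}]
If the laws are not mutually singular, then $\mathcal X_\fm\cap\mathcal X_{\wt\fm}$ contains a path $x$, and Theorem~\ref{rigid} applies. The interval $I_x$ has interior points, so analyticity gives (1)--(3).

Conversely, assume (1)--(3). The field $A(Y)$ solves \eqref{SHE} with noise coefficient $\wt\si$ and a Lipschitz drift, and $X=\wt\vp(A(Y(\cdot,0)))$. If the triples agree, Theorem~\ref{equiv} gives the equivalence. Otherwise $\wt\si$ is constant. By Theorem~\ref{equiv}, each of the two laws is then equivalent to that of $\wt\vp(\wt\si Z(\cdot,0))$ for the corresponding triple. By \eqref{nu} and \eqref{cov}, the centered Gaussian process $Z(\cdot,0)$ has covariance $\frac12((s+t)^{2H}-|s-t|^{2H})$, which is the same for both triples.
\end{proof}

\begin{proof}[Proof of \eqref{cubic}]
We have $\mathsf h=\beta^{-1}\log(1+\beta Y)$, where $Y$ solves \eqref{SHE} with $\kappa=\frac12$, $b=0$ and $\si(y)=1+\beta y$. Almost surely $1+\beta Y>0$ \cite{Mueller}, so Assumption~\ref{A} holds. From \eqref{Phi}, $\Phi_{0,0}=0$.

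The leverage has degree four in $\si$ and $\Lambda$ has degree two in $\mu$. Their product is therefore unaffected by the normalization \eqref{nu}, and we compute it in the original units, where $\fl=\beta$. Let $\mathsf p_u$ be the $N(0,u)$ density, with $\mathsf p_u=0$ for $u<0$. In the space variable, \eqref{La} reads
\[
\Lambda_{0,0}=3\int_{-\infty}^1\int_\R(\mathsf p_{1-s}(y)-\mathsf p_{-s}(y))^2\int_{1-s}^{|s|}\mathsf p_u(y)\,\dd u\,\dd y\,\dd s .
\]
The integrals in $y$ and $u$ are evaluated with
\[
\int_\R\mathsf p_{s_1}\mathsf p_{s_2}\mathsf p_u\,\dd y=\frac{\partial}{\partial u}\,\frac{\sqrt{s_1s_2+(s_1+s_2)u}}{\pi(s_1+s_2)}.
\]
This gives $\Lambda_{0,0}=\frac3{2\pi}(B_1-B_2)$, where $B_1$ comes from $0<s<1$ and $B_2$ from $s<0$. With $\phi_1(r)=\sqrt{r(3r+2)}$ and $\phi_2(r)=\sqrt{(r+1)(3r+1)}$,
\begin{align*}
B_1&=\int_0^1\Big(\sqrt{\frac{2-r}r}-\sqrt3\Big)\dd r=\frac\pi2+1-\sqrt3,\\
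B_2&=\int_0^\infty\Big(3\phi_1'-3\phi_2'-\frac{1/\phi_1-1/\phi_2}{2r+1}\Big)\dd r=3-\sqrt3-\Big(\frac\pi3-\frac\pi6\Big).
\end{align*}
The last two integrals become arcsine integrals in the variable $1/(2r+1)$. Hence $\Lambda_{0,0}=1-3/\pi$, and \eqref{cubic} follows from Theorem~\ref{LLN} with $H=\frac14$.
\end{proof}

\end{document}
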